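# PROVABLE LEARNING OF HIERARCHIES ON GRAPHS: THE APPROXIMABILITY OF TREE-SAMPLING DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tree-Sampling Divergence (TSD) measures how much of a graph's mutual information a hierarchy retains. We show that the information a hierarchy *loses* can be minimized in polynomial time within a factor $O(\log^2 n)$, on every graph with polynomially bounded integer weights. If a hierarchy with $k$ internal nodes has loss $L$, our algorithm uses at most $2k-1$ internal nodes and loses $O(L\log^2(2+k/L))$, regardless of the size of the graph. Its core is a logarithmic approximation for least-squares fitting of a matrix by an arbitrary function of the lowest common ancestor in an unknown tree. We also determine the approximability of the information *retained*: a factor $\tilde O(\sqrt n)$ is achievable, while $n^{1/2-\varepsilon}$ is impossible under the planted clique conjecture. A constant factor is achievable when the optimum is $\Omega(\log n)$.

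## 1 INTRODUCTION

A hierarchy is both a family of clusters and a statistical model of a graph. In this model, the tendency of two nodes to be linked depends on their lowest common ancestor (LCA). Clauset et al. (2008) used this idea to predict missing links. Its degree-corrected form leads to the Tree-Sampling Divergence (Bonald & Charpentier, 2018; Charpentier & Bonald, 2019), whose maximizer is the hierarchy from which the graph is best reconstructed. Zügner et al. (2022) showed how to optimize TSD by gradient descent over probabilistic hierarchies, with strong results on graphs with millions of nodes. Their relaxation has the same optimum as the discrete problem. This leaves open how close to that optimum *any* efficient method can get.

**Related work.** Existing methods for these models use greedy merging (Bonald & Charpentier, 2018), Markov chain Monte Carlo (Clauset et al., 2008), or gradients (Zügner et al., 2022; Kollovieh et al., 2024). Bonald & Charpentier state, without proof, that the problem is NP-hard. We know of no approximation guarantee or inapproximability result for TSD.

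Guarantees do exist for objectives that prefer similar nodes to meet low in the tree. The Dasgupta cost admits a factor $O(\sqrt{\log n})$ (Charikar & Chatziafratis, 2017). Ultrametric fitting admits $O(\log n\log\log n)$ for squared error (Ailon & Charikar, 2011) and a constant for absolute error (Cohen-Addad et al., 2021). These algorithms rely on values being monotone along the tree. TSD has no such monotonicity: a complete bipartite graph, for instance, is reconstructed perfectly by grouping *non*-adjacent nodes.

Non-monotone labels have been studied as symbolic ultrametrics (Böcker & Dress, 1998). Editing to that form is NP-hard (Hellmuth & Wieseke, 2015), and Dondi et al. (2017) study approximation for two labels. That setting counts mismatched symbols, whereas TSD depends on the sizes of real-valued errors.

**Contributions.** We **(1)** give a logarithmic approximation for non-monotone least-squares tree fitting (Theorem 2). From it we obtain **(2)** a polylogarithmic approximation for the information loss of a hierarchy, with no assumption on how the graph was generated (Theorem 3). We **(3)** show that the approximation threshold for TSD itself is $n^{1/2}$, assuming planted clique for the lower bound (Theorems 4 and 5). Finally, we **(4)** obtain a constant factor on graphs whose optimal TSD is logarithmic (Theorem 6).

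## 2 PRELIMINARIES

Let $\mathcal G$ be an undirected graph on a set $V$ of $n$ nodes, without loops or isolated nodes. Its weights $w(u,v)$ are nonnegative integers with total $W=\sum_{u,v}w(u,v)$. The *edge distribution* is $P(u,v)=w(u,v)/W$, and the *node distribution* is $\pi_u=\sum_vP(u,v)$. We call $\pi(Z)$ the *mass* of a set $Z$. We put $X_{uv}=P(u,v)/(\pi_u\pi_v)\in[0,W]$.

For a matrix $M$, we write $M(Y,Z)$ for the sum of its entries over $Y\times Z$. The notation $\lesssim$ hides absolute constants.

**Hierarchies.** A hierarchy $\mathcal T$ is a rooted tree with leaf set $V$. Internal nodes may have a single child. We write $u\wedge v$ for the LCA and, following Zügner et al. (2022), let $v\wedge v$ be the parent of $v$. The *block* of an internal node $z$ is $\{(u,v):u\wedge v=z\}$. Its probabilities under $P$ and $\pi\otimes\pi$ are $p(z)$ and $q(z)$. Nodes with empty blocks can be removed, so $2n-1$ internal nodes always suffice.

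### 2.1 RETAINED AND LOST INFORMATION

Let $\varphi(x,y)=x\log(x/y)-x+y\ge0$. Then
$$\mathrm{TSD}(\mathcal T)=\mathrm{KL}(p\|q)=\sum_z\varphi(p(z),q(z)).$$
The hierarchy reconstructs the edge distribution as $P_{\mathcal T}(u,v)=\pi_u\pi_v\,p(u\wedge v)/q(u\wedge v)$. With the mutual information $I=\mathrm{KL}(P\|\pi\otimes\pi)$, its *information loss* is
$$L(\mathcal T)=I-\mathrm{TSD}(\mathcal T)=\mathrm{KL}(P\|P_{\mathcal T})=\min_{y\ge0}\sum_{u,v}\pi_u\pi_v\,\varphi\big(X_{uv},y(u\wedge v)\big).\tag{1}$$
The minimum is attained at $y=p/q$. Minimizing $L$ is therefore maximum-likelihood estimation of the tree. We write $L_k$ for the least loss with at most $k$ internal nodes, and $\mathrm{TSD}^*$ for the largest TSD of any hierarchy.

We use three elementary facts. First, $\log t\le t-1$ gives
$$(\sqrt x-\sqrt y)^2\le\varphi(x,y)\le(x-y)^2/y.\tag{2}$$

Second, if the leaves below $z$ have mass $s$, then
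$$p(z)\le s,\qquad p(z)/q(z)\le2/s.\tag{3}$$
Indeed, let $a$ be the largest mass of an internal child of $z$, or $0$ if there is none. Then $q(z)\ge s(s-a)$ and $p(z)\le2(s-a)$.

Third, splitting blocks cannot decrease TSD. Every hierarchy can thus be refined to a *full* one, meaning a binary tree in which each leaf has additionally been given its own parent.

## 3 NEAR-OPTIMAL INFORMATION LOSS VIA PIVOTS AND LABELING

**Outline.** By Eq. (2), a hierarchy with small loss fits the entrywise square root of $X$ well in least squares. In Sec. 3.1 we show how to find the top part of such a fit within a constant factor. Sec. 3.2 applies this recursively, and Sec. 3.3 returns to the information loss.

**Definition 1** (Tree Fitting). *Given a set $S$ with positive probability weights $\pi$ and a symmetric rational matrix $M$, find a rooted tree with leaves $S$ and arbitrary real values $f$ on its internal nodes minimizing*
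$$\sum_{a\ne b}\pi_a\pi_b\big(M_{ab}-f(a\wedge b)\big)^2.$$
*We denote the minimum by $\eta$.*

### 3.1 FINDING A BALANCED SPINE

**Definition 2** (Spine). *A spine is an ordered partition $C_1,\dots,C_r,C_{r+1}=\{v\}$ of $S$ with values $f_1,\dots,f_r$. It is balanced if $\pi(C_i)\le3/4$ for all $i\le r$. Its cost is*
$$\sum_{i<j}\ \sum_{a\in C_i,\,b\in C_j}\pi_a\pi_b(M_{ab}-f_i)^2.$$

A spine describes the subtrees hanging off the path from the root to a *pivot* $v$.

**Theorem 1.** *For $|S|\ge2$, a balanced spine of cost $O(\eta)$ can be found in deterministic polynomial time. (See proof in App. A.1)*

If $a$ and $b$ hang at different heights in an exact fit, then $M_{ab}$ equals $M_{av}$ or $M_{bv}$. Subtracting the closer of these two values leaves a residual that lives inside the hanging subtrees, up to noise. We must then find a balanced partition that cuts little residual.

No constant-factor algorithm is known for balanced partitioning of general graphs. Here, however, the noiseless residual is constant on the blocks of the unknown optimal tree. We use this to show that every spreading metric has a cheap partition of small average diameter. Describing that partition requires the optimal tree, but finding an equally good one does not, because it is an instance of uniform metric labeling.

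### 3.2 FITTING THE WHOLE TREE

**Theorem 2.** *A deterministic polynomial-time algorithm returns a binary tree with values whose cost is $O(\eta\log(2/\min_a\pi_a))$. For uniform weights this is an $O(\log|S|)$-approximation.*

*Moreover, for every integer $J\ge1$, the output has a family of disjoint subtrees, each of mass at most $(3/4)^J$, such that the pairs not inside one of these subtrees cost $O(J\eta)$ in total. (See proof in App. A.2)*

### 3.3 FROM LEAST SQUARES TO INFORMATION LOSS

We can now state our **main result**.

**Theorem 3.** *Given $\mathcal G$ and $k$, a deterministic polynomial-time algorithm returns a hierarchy $\mathcal T$ with at most $2k-1$ internal nodes and*
$$L(\mathcal T)\lesssim L_k\log^2(2+k/L_k),$$
*where the right side is $0$ if $L_k=0$. It also satisfies $L(\mathcal T)\lesssim L_k\log^2W$. In particular, for $W=n^{O(1)}$, the minimum information loss over all hierarchies can be approximated within $O(\log^2n)$. (See proof in App. A.3)*

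The algorithm clusters the rows of $\sqrt X$ by $k$-means, contracts the clusters, and applies Theorem 2.

### 3.4 FURTHER CONSIDERATIONS

**Running time.** Only the $k$-means step and the contraction touch the whole graph. All linear programs have size polynomial in $k$.

**Limitations.** The constants are not optimized, and we make no empirical claims. Theorem 3 improves on the trivial bound $L\le I$ only when $L_k$ is a small fraction of $I$. The next section treats the other regimes.

## 4 THE APPROXIMATION THRESHOLD OF TSD

Loss and score have the same optimizers, but their approximability differs sharply.

**Theorem 4.** *One can find in polynomial time a hierarchy with at most two internal nodes and $\mathrm{TSD}\gtrsim(\mathrm{TSD}^*)^2/\log^6W$. Moreover, $\mathrm{TSD}^*$ can be approximated within $O(\sqrt n\log^3W)$. (See proof in App. A.4)*

**Planted clique conjecture.** Fix $\alpha\in(0,1/2)$ and plant a clique on a uniformly random set of $\lceil n^\alpha\rceil$ nodes of $G(n,1/2)$. The conjecture says that no randomized polynomial-time algorithm finds this set with probability at least $1/n$ for all large $n$. Hirahara & Shimizu (2024) show that the version with non-negligible success probability is equivalent to the usual one.

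**Theorem 5.** *Assume the planted clique conjecture and fix $\varepsilon\in(0,1/2)$. No randomized polynomial-time algorithm returns, with probability at least $1/2$ on every unweighted graph, a hierarchy with $\mathrm{TSD}\ge\mathrm{TSD}^*/n^{1/2-\varepsilon}$. (See proof in App. A.5)*

**Consequence for continuous relaxations.** By convexity of KL, the Soft-TSD of a probabilistic hierarchy is at most the expected TSD of a tree sampled from it (cf. Zügner et al., 2022, Theorem 8). Since $\mathrm{TSD}\le\log W$, polynomially many samples recover half of any inverse-polynomial expectation with high probability. Theorem 5 therefore also applies to every polynomial-time method for optimizing Soft-TSD or expected TSD.

The hard instances have very small TSD. When $I=\Theta(\log W)$ and some hierarchy retains a constant fraction of it, a constant factor is possible.

**Theorem 6.** *For every $c\in(0,1]$ there are $c'>0$ and a polynomial-time algorithm that returns a hierarchy with $\mathrm{TSD}\ge c'\log W$ whenever $\mathrm{TSD}^*\ge c\log W$. (See proof in App. A.6)*

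## 5 CONCLUSION

The information lost by the best hierarchy can be matched up to a polylogarithmic factor. For the information retained, the threshold is $\sqrt n$ under the planted clique conjecture. We leave open whether the logarithmic factors and the doubling of the node budget in Theorem 3 are necessary.

## REPRODUCIBILITY STATEMENT

All proofs are in App. A. Besides linear programming and standard probabilistic and spectral inequalities, we use three deterministic polynomial-time algorithms.

- **Uniform labeling** (Kleinberg & Tardos, 2002). For nonnegative costs $c$ and $\omega$, the minimum of $\sum_a c(a,\sigma(a))+\sum_{\sigma(a)\ne\sigma(b)}\omega_{ab}$ over labelings $\sigma$ has a 2-approximation.
- **Weighted $k$-means** (Mettu & Plaxton, 2003; Kanungo et al., 2004). The weighted sum of squared Euclidean distances to $k$ centers has a constant-factor approximation.
- **Cut norm** (Alon & Naor, 2006). Given a matrix $\Delta$, one can find sets $Y,Z$ with $|\Delta(Y,Z)|\gtrsim\|\Delta\|_{\infty\to1}:=\max_{x,y\in[-1,1]^V}x^\top\Delta y$.

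## REFERENCES

- Ailon, Charikar. Fitting tree metrics: hierarchical clustering and phylogeny. *SIAM J. Comput.*, 2011.
- Ailon, Charikar, Newman. Aggregating inconsistent information: ranking and clustering. *JACM*, 2008.
- Alon, Krivelevich, Sudakov. Finding a large hidden clique in a random graph. *Random Struct. Algorithms*, 1998.
- Alon, Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
- Arora, Barak, Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.
- Böcker, Dress. Recovering symbolically dated, rooted trees from symbolic ultrametrics. *Adv. Math.*, 1998.
- Bonald, Charpentier. Learning graph representations by dendrograms. arXiv:1807.05087, 2018.
- Charikar, Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. *SODA*, 2017.
- Charpentier, Bonald. Tree sampling divergence. *IJCAI*, 2019.
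- Clauset, Moore, Newman. Hierarchical structure and the prediction of missing links in networks. *Nature*, 2008.
- Cohen-Addad, Das, Kipouridis, Parotsidis, Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. *FOCS*, 2021.
- Dondi, Lafond, El-Mabrouk. Approximating the correction of weighted and unweighted orthology and paralogy relations. *Algorithms Mol. Biol.*, 2017.
- Ehrenfeucht, Gabow, McConnell, Sullivan. An $O(n^2)$ divide-and-conquer algorithm for the prime tree decomposition of two-structures and modular decomposition of graphs. *J. Algorithms*, 1994.
- Even, Naor, Rao, Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *JACM*, 2000.
- Hellmuth, Wieseke. On tree representations of relations and graphs. arXiv:1509.05069, 2015.
- Hirahara, Shimizu. Planted clique conjectures are equivalent. *STOC*, 2024.
- Kanungo et al. A local search approximation algorithm for $k$-means clustering. *Comput. Geom.*, 2004.
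- Kleinberg, Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.
- Kollovieh, Charpentier, Zügner, Günnemann. Expected probabilistic hierarchies. *NeurIPS*, 2024.
- Mettu, Plaxton. The online median problem. *SIAM J. Comput.*, 2003.
- van Zuylen, Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. *Math. Oper. Res.*, 2009.
- Zügner, Charpentier, Geringer, Ayle, Günnemann. End-to-end learning of probabilistic hierarchies on graphs. *ICLR*, 2022.

## A PROOFS

### A.1 PROOF OF THEOREM 1

Decomposing around a pivot comes from exact modular decomposition (Ehrenfeucht et al., 1994), and spreading metrics come from Even et al. (2000). Step 6 adapts the ranking arguments of Ailon et al. (2008) and van Zuylen & Williamson (2009).

*Proof.* Fix an optimal tree $\mathcal T^*$, which we may take to be binary. Let $M^*$ be its fitted matrix, and put $e_{ab}=(M_{ab}-M^*_{ab})^2$ and $e_{aa}=0$.

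**Step 1: the pivot.** Take the lowest node of $\mathcal T^*$, possibly a leaf, with mass above $1/2$. By averaging, one of its leaves $v$ satisfies $\sum_a\pi_ae_{av}\le2\eta$.

The subtrees hanging off the path from the root to $v$ partition $U=S\setminus\{v\}$ into *groups*. These are ordered by height, and each has mass at most $1/2$. Write
$$\langle F\rangle=\sum_{a,b\in U}\pi_a\pi_bF_{ab},\qquad \xi_{ab}=e_{ab}+e_{av}+e_{bv}.$$
Then $\langle\xi\rangle\le5\eta$.

**Step 2: the residual.** Put $h_a=M_{av}$ and $h^*_a=M^*_{av}$. Let $K^*_{ab}=h_a^*$ if the group of $a$ is at least as high as that of $b$, and $K^*_{ab}=h^*_b$ otherwise. Members of one group have the same value of $h^*$ and the same row of $K^*$. Across groups, $K^*=M^*$.

Let $K_{ab}$ be whichever of $h_a,h_b$ is closer to $M_{ab}$, taking the smaller in a tie. Thus $K$ is symmetric and $K_{aa}=h_a$. We claim that
$$(K_{ab}-K^*_{ab})^2\lesssim\xi_{ab}.\tag{4}$$
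Within a group this holds because $K^*_{ab}=h^*_a=h^*_b$. If $a$ is strictly higher than $b$, then $K^*_{ab}=M^*_{ab}=h^*_a$, and
$$|K_{ab}-K^*_{ab}|\le|h_a-M_{ab}|+\sqrt{e_{ab}}\le\sqrt{e_{av}}+2\sqrt{e_{ab}}.$$

For $a\ne b$ define $R_{ab}=(M_{ab}-K_{ab})^2$ and $R^*_{ab}=(M^*_{ab}-K^*_{ab})^2$, and give both matrices zero diagonal. By (4),
$$R\lesssim R^*+\xi,\qquad R^*\lesssim R+\xi.\tag{5}$$
The entry $R^*_{ab}$ vanishes across groups. For distinct $a,b$ in one group, it depends only on their LCA in $\mathcal T^*$.

**Step 3: a spreading metric.** By linear programming, find a pseudometric $d:U^2\to[0,1]$ minimizing $\langle Rd\rangle$ subject to
$$\sum_{b\in U}\pi_b(1-d_{ab})\le1/2\quad\text{for all }a\in U.\tag{6}$$
The indicator of lying in different groups is feasible. Hence (5) gives $\langle Rd\rangle\lesssim\eta$, and then $\langle R^*d\rangle\lesssim\eta$.

Consider a node of $\mathcal T^*$ whose leaves lie in one group. Call it *tight* if two of its leaves, drawn independently in proportion to $\pi$, have expected distance at most $1/16$. Leaves are tight, so the maximal tight nodes define a partition $\mathcal Q$ of $U$.

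Suppose such a node is not tight, and let $\delta$ be the mean distance between the leaf sets of its two children. By the triangle inequality, the mean distance within either child is at most $2\delta$. Hence $\delta>1/32$. Since $R^*$ is constant between the two children, the weighted sum of $R^*$ over these pairs is at most $32$ times that of $R^*d$.

Every pair separated by $\mathcal Q$ either lies across groups or has a non-tight LCA. Therefore
$$\sum_{a,b\text{ separated by }\mathcal Q}\pi_a\pi_bR_{ab}\lesssim\langle R^*d\rangle+\langle\xi\rangle\lesssim\eta.\tag{7}$$

**Step 4: labeling.** For $a,x\in U$ put
$$D(a,x)=(h_a-h_x)^2+\sum_{b\in U}\pi_b(K_{ab}-K_{xb})^2.$$
For a labeling $\sigma:U\to U$ put
$$\Phi=\sum_a\pi_aD(a,\sigma(a))+\sum_{\sigma(a)\ne\sigma(b)}\pi_a\pi_bR_{ab},\qquad\Psi=\sum_a\pi_ad_{a,\sigma(a)}.$$

Let $\beta_a=e_{av}+\sum_{b\in U}\pi_b\xi_{ab}$, so that $\sum_a\pi_a\beta_a\le7\eta$. If $a$ and $x$ share a group, then (4) gives $D(a,x)\lesssim\beta_a+\beta_x$.

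Label each part of $\mathcal Q$ by one of its members, drawn in proportion to $\pi$. By (7) and tightness, $\mathbb E\Phi\le C_0\eta$ for an absolute constant $C_0$, and $\mathbb E\Psi\le1/16$.

Minimizing $\Phi+\lambda\Psi$ is a uniform labeling problem whose input does not involve $\mathcal T^*$. For any positive $\lambda\ge16C_0\eta$, the 2-approximation returns a labeling with
$$\Phi+\lambda\Psi\le2(C_0\eta+\lambda/16)\le\lambda/4.$$
Thus $\Psi\le1/4$. By (6), the class $C_x=\sigma^{-1}(x)$ has mass
$$m_x\le\sum_{a\in C_x}\pi_a(1-d_{xa})+\Psi\le3/4.$$

We try $\lambda=2^j$ for all integers $j$ with $|j|$ at most a suitable polynomial in the input length. If $\eta>0$, then $\eta$ has polynomial bit length, so one choice lies in $[16C_0\eta,32C_0\eta]$. If $\eta=0$, the smallest choice forces $\Phi=0$. In either case we obtain $\Phi\lesssim\eta$.

**Step 5: a cheap order exists.** For distinct used labels $x,y$, let $c(x,y)$ be the $\pi$-weighted mean of $(K_{ab}-h_x)^2$ over $C_x\times C_y$. An order of the labels costs $\sum_{x\text{ before }y}m_xm_yc(x,y)$.

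Draw independent representatives $a_x\in C_x$ in proportion to $\pi$. Sort the labels by the heights of their representatives' groups, highest first. If $x$ precedes $y$, then $K^*_{a_xa_y}=h^*_{a_x}$. By (4), for $a\in C_x$ and $b\in C_y$,
$$(K_{ab}-h_x)^2\lesssim(K_{ab}-K_{a_xa_y})^2+\xi_{a_xa_y}+(h_{a_x}-h_x)^2.$$

Sum the right side with weights $\pi_a\pi_b$ over all pairs in different classes, and take expectations. The last two terms contribute at most $5\eta$ and $\Phi$. For the first, use the chain
$$K_{ab},\quad K_{xb},\quad K_{a_xb},\quad K_{a_xy},\quad K_{a_xa_y}.$$
Each step exchanges a node with its label, while the other index is independent and weighted by $\pi$. Each squared step therefore contributes at most $\sum_a\pi_aD(a,\sigma(a))\le\Phi$. So some order costs $O(\eta)$.

**Step 6: finding an order.** From the definition of $c$,
$$(h_x-h_y)^2\le2c(x,y)+2c(y,x),\qquad c(y,x)\le2c(x,y)+2(h_x-h_y)^2.\tag{8}$$
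Solve the linear program with constraints
$$t_{xy}\ge0,\qquad t_{xy}+t_{yx}=1,\qquad t_{xy}+t_{yz}+t_{zx}\le2,$$
minimizing $\sum_{\{x,y\}}m_xm_yb_{xy}$, where $b_{xy}=t_{xy}c(x,y)+t_{yx}c(y,x)$. Its value is $O(\eta)$ by Step 5.

Orient $x\to y$ if $t_{xy}>1/2$, breaking ties arbitrarily. Every arc satisfies $c(x,y)\le2b_{xy}$.

In a directed triangle, at least two arcs have $t_{xy}\le3/4$. For these, (8) gives $(h_x-h_y)^2\le8b_{xy}$. The third squared difference is at most twice the sum of the other two. Using (8) again and summing over the three arcs,
$$\sum_{x\to y}c(y,x)\le52\sum_{x\to y}b_{xy}.\tag{9}$$

Placing the in-neighbors of a label $z$ before it and its out-neighbors after it reverses exactly the arcs that form a directed triangle with $z$. Let $\mathrm{rev}(z)$ and $\mathrm{bud}(z)$ be the sums of $m_xm_yc(y,x)$ and $m_xm_yb_{xy}$ over those arcs. Multiplying (9) by $m_xm_ym_z$ and summing over directed triangles gives
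$$\sum_zm_z\,\mathrm{rev}(z)\le52\sum_zm_z\,\mathrm{bud}(z).$$
Choose $z$ with $\mathrm{rev}(z)\le52\,\mathrm{bud}(z)$, split at $z$, and recurse on both sides. Each pair is decided once, so the resulting order costs $O(\eta)$.

**Step 7: the spine.** Use this order, give $C_x$ the value $h_x$, and put $\{v\}$ last. Pairs in different classes cost $O(\eta)$, because
$$(M_{ab}-h_x)^2\le2R_{ab}+2(K_{ab}-h_x)^2.$$
Pairs containing $v$ cost at most $\Phi$. The algorithm tries all $v$ and $\lambda$, discards infeasible or unbalanced outcomes, and returns the cheapest spine. $\square$

### A.2 PROOF OF THEOREM 2

*Proof.* Find a spine by Theorem 1, and recurse on each $C_i$ with renormalized weights. Create a path $z_1,\dots,z_r,v$ starting at the root. Give $z_i$ the value $f_i$, and attach the tree for $C_i$ to it.

Let $e_{ab}$ be the squared errors of one globally optimal fit. Its restriction to a subset $S'$ is feasible for the call on $S'$. In the original weights, the pairs separated by that call therefore cost $O(\sum_{a,b\in S'}\pi_a\pi_be_{ab})$.

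Calls at the same depth use disjoint sets, so each depth costs $O(\eta)$. The sets remaining after $J$ levels have mass at most $(3/4)^J$. None remain once this is below $\min_a\pi_a$. $\square$

### A.3 PROOF OF THEOREM 3

*Proof.* We may assume $k\le2n$. Let $\|\cdot\|$ be the $L^2(\pi\otimes\pi)$ norm, including the diagonal.

**Precision.** Distinct entries of $X$ differ by at least $W^{-3}$, so their square roots differ by at least $W^{-7/2}/2$. Since $\pi_u\pi_v\ge W^{-2}$, Eqs. (1) and (2) show that $L_k=0$ or $L_k\ge W^{-9}/8$. The second bound of the theorem thus follows from the first.

Let $M$ be $\sqrt X$ rounded down entrywise to multiples of $W^{-10}$. Two entries of $M$ are equal exactly when the corresponding entries of $X$ are.

**Algorithm.** Run weighted $k$-means on the rows of $M$ in $L^2(\pi)$, giving row $u$ weight $\pi_u$. Let $\bar M$ be obtained by averaging $M$ over each product of two clusters. Apply Theorem 2 to the clusters, with their masses as weights and $\bar M$ as the matrix.

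Turn each leaf of the result into an internal node whose children are the members of that cluster. Its value is the corresponding diagonal entry of $\bar M$. This hierarchy $\mathcal T$ has at most $2k-1$ internal nodes.

Leaves with the same parent have identical rows in any matrix that is constant on blocks. So if $L_k=0$, then $M$ has at most $k$ distinct rows, both stages have zero cost, and $L(\mathcal T)=0$. Assume from now on that $\ell=L_k>0$, and put $\Gamma=2+k/\ell$.

**Least-squares error.** Let $\mathcal T^*$ attain $L_k$. Put $g=p/q$ on its nodes and $M^*_{uv}=\sqrt{g(u\wedge v)}$. By (2), $\|M-M^*\|^2\lesssim\ell$.

The matrix $M^*$ has at most $k$ distinct rows, so the $k$-means cost is $O(\ell)$. Row averaging and column averaging are orthogonal projections, and by symmetry they move $M$ equally far. Hence $\|M-\bar M\|^2\lesssim\ell$.

Restrict $\mathcal T^*$ to one independent $\pi$-random representative of each cluster. This fits the contracted instance with expected cost at most $\|\bar M-M^*\|^2\lesssim\ell$.

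Now use Theorem 2 with $J=\lceil\log_{4/3}\Gamma\rceil$. There are at most $k$ exceptional subtrees, and their total mass is at most $k/\Gamma\le\ell$. For the analysis, reset all values inside them to zero. Since $M_{uv}^2\le X_{uv}$, a subtree with leaf set $Z$ then has error at most $P(Z,Z)\le\pi(Z)$.

We have obtained values $f$ on $\mathcal T$ that fit $\sqrt X$ with squared error $O(\ell\log\Gamma)$. Put $y=\max(f^2,\ell)$. As $\big|\sqrt y-|f|\big|\le\sqrt\ell$,
$$\sum_{u,v}\pi_u\pi_v\Big(\sqrt{X_{uv}}-\sqrt{y(u\wedge v)}\Big)^2\lesssim\ell\log\Gamma.\tag{10}$$

**Information loss.** Fix a pair. Write $x$ for its entry of $X$, $y$ for its value in $\mathcal T$, and $g$ for its value in $\mathcal T^*$.

If $x\le4y$, then (2) gives $\varphi(x,y)\le9(\sqrt x-\sqrt y)^2$.

If $x>4y$, then $g>0$ and $x\le4(\sqrt x-\sqrt y)^2$. Since $1/y\le\Gamma$, we have $\log(g/y)\le g/\Gamma+2\log\Gamma$. Therefore
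$$\varphi(x,y)\le x\log\frac xg+x\log\frac gy\le\varphi(x,g)+x+\frac{xg}{\Gamma}+2x\log\Gamma.$$

In both cases,
$$\varphi(x,y)\le\varphi(x,g)+\frac{xg}\Gamma+(9+8\log\Gamma)(\sqrt x-\sqrt y)^2.$$
Average over $\pi\otimes\pi$. The first term gives $\ell$. By (3), the second gives
$$\Gamma^{-1}\sum_{z\in\mathcal T^*}p(z)g(z)\le2k/\Gamma\le2\ell.$$
By (10), the third gives $O(\ell\log^2\Gamma)$. Eq. (1) completes the proof. $\square$

### A.4 PROOF OF THEOREM 4

*Proof.* Let $\Delta=P-\pi\pi^\top$, and take a full optimal hierarchy. If $p\le q$, then $\varphi(p,q)\le q-p$. If $q<p\le Wq$, then $\varphi(p,q)\le(p-q)\log W$. Hence
$$\mathrm{TSD}^*\lesssim\log W\sum_z|p(z)-q(z)|.$$
We claim that this sum is $O(\log^2n)\,\|\Delta\|_{\infty\to1}$.

Consider rectangles $Y_i\times Z_i$ with pairwise disjoint row sets and pairwise disjoint column sets. For any row signs $x_u$,
$$\sum_i\sum_{u\in Y_i}x_u\,\Delta(\{u\},Z_i)\le\|\Delta\|_{\infty\to1}.\tag{11}$$
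To see this, multiply the rows and columns of each rectangle by a common random sign, independently for each $i$, and take expectations.

The diagonal blocks form one such family. For the other blocks, decompose the binary tree into paths by always following the child with more leaves. Each leaf lies below $O(\log n)$ path tops. Paths with the same number of path tops above them have disjoint leaf sets.

Let a path have hanging sets $C_1,\dots,C_r$ and final leaf $C_{r+1}$. Up to transposition, its blocks are $C_i\times\bigcup_{j>i}C_j$, so the sign of $p-q$ depends only on the row. Split the index pairs $i<j$ by their highest differing bit. Each bit gives a family of the form (11). Combining paths with disjoint leaf sets leaves $O(\log^2n)$ families, which proves the claim.

The cut norm algorithm now finds $Y,Z$ with $|\Delta(Y,Z)|\gtrsim\mathrm{TSD}^*/\log^3W$. Writing $\Delta[C]=\Delta(C,C)$,
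$$2\Delta(Y,Z)=\Delta[Y\cup Z]+\Delta[Y\cap Z]-\Delta[Y\setminus Z]-\Delta[Z\setminus Y].$$
One of these four sets $C$ has $|\Delta[C]|\ge|\Delta(Y,Z)|/2$. Make $C$ the only cluster below the root. Pinsker's inequality gives $\mathrm{TSD}\ge2\Delta[C]^2$, proving the first statement.

Any full hierarchy has $\mathrm{TSD}\ge\sum_v\varphi(0,\pi_v^2)\ge1/n$. The better of these two hierarchies achieves at least the geometric mean of the two bounds, which is $\Omega(\mathrm{TSD}^*/(\sqrt n\log^3W))$. $\square$

### A.5 PROOF OF THEOREM 5

*Proof.* Let $s=\lceil n^{(1-\varepsilon)/2}\rceil$ and $r=\lfloor n/(2s)\rfloor$. We receive a graph $H$, formed from $G_0\sim G(n,1/2)$ by planting a clique on a random $s$-set $Q_1$. We plant cliques on further independent random $s$-sets $Q_2,\dots,Q_r$, and run the assumed algorithm on the resulting graph $\mathcal G$.

Let $N$ be the $\pm1$ adjacency matrix of $G_0$, with zero diagonal. At a binary node $z$, write $Y_z,Z_z$ for the leaf sets of its children, with $|Y_z|\le|Z_z|$. With probability $1-o(1)$:

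- **(a)** Every principal submatrix $N[Z]$ has spectral norm $O(\sqrt{|Z|\log n})$.
- **(b)** Every binary tree satisfies $\sum_zN(Y_z,Z_z)^2/(|Y_z||Z_z|)\lesssim n\log n$.
- **(c)** For every $i$, each node outside $Q_i$ has at most $0.6s$ neighbors in $Q_i$ in the graph $G_0$.
- **(d)** Each node lies in at most $\log n$ of the $Q_i$. Each $Q_i$ has at least $s/3$ nodes outside $Q_1\cup\dots\cup Q_{i-1}$. All degrees in $\mathcal G$ are $n/2\pm O(\sqrt{n\log n})$.

For (a), take a union bound in the standard estimate $\Pr[\|N[Z]\|>C(\sqrt{|Z|}+t)]\le4e^{-t^2}$. For (b), the summands $\zeta_z^2$ of a fixed tree are independent and satisfy $\mathbb Ee^{\zeta_z^2/4}\le\sqrt2$, and there are at most $(2n)^n$ trees. Properties (c) and (d) follow from binomial and hypergeometric tail bounds.

By (d), $W=(1+o(1))n^2/2$ and
$$W\pi_u\pi_v=\tfrac12\pm O\big(\sqrt{\log n/n}\big).\tag{12}$$

**A good hierarchy exists.** Make each set $Q_i\setminus\bigcup_{j<i}Q_j$ a cluster below the root. Its block has $q\gtrsim s^2/n^2$ and $p/q=2+o(1)$. Hence $\mathrm{TSD}^*\gtrsim s/n$.

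With probability at least $1/2-o(1)$, properties (a)–(d) hold and the algorithm returns a hierarchy with $\mathrm{TSD}\gtrsim n^{-1+\varepsilon/2}$. We refine its output to a full hierarchy.

**A good hierarchy exposes a clique.** Let $E$ be the adjacency matrix of the edges of $\mathcal G$ absent from $G_0$. By (12),
$$W(P-\pi\pi^\top)=N/2+E+F,\qquad\text{where }\sum_{u,v}F_{uv}^2\lesssim n\log n.$$
Apply the upper bound in (2) to each block. Property (b) bounds the contribution of $N$, and Cauchy–Schwarz bounds that of $F$. We obtain
$$n^{1+\varepsilon/2}\lesssim n^2\,\mathrm{TSD}\lesssim n\log n+\sum_z\frac{E(Y_z,Z_z)^2}{|Y_z||Z_z|}.$$
By (d), $E(Y_z,Z_z)\le|Y_z|\log n\cdot\max_i|Q_i\cap Z_z|$. Also $\sum_z|Y_z|\le n\log_2n$. For large $n$, some index $i$ and some cluster $Z$ of the hierarchy must therefore satisfy
$$|Q_i\cap Z|^2\ge n^{\varepsilon/3}|Z|.\tag{13}$$

Call $i$ *exposed* if (a) and (c) hold and some cluster satisfies (13). The sets $Q_i$ are exchangeable, and the algorithm sees only $\mathcal G$. So index $1$ is exposed with probability at least $(1/2-o(1))/r\ge1/n$.

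**An exposed clique can be recovered.** We follow the spectral method of Alon et al. (1998), working in $H$. Put $Q=Q_1$ and $m=|Q\cap Z|$. By (13), $m\ge n^{\varepsilon/3}$.

The $\pm1$ adjacency matrix of $H[Z]$ differs from $\mathbf 1_{Q\cap Z}\mathbf 1_{Q\cap Z}^\top$ by $N[Z]-N[Q\cap Z]$ and a diagonal matrix of norm $1$. By (a) and (13), this difference has norm $o(m)$. By the Davis–Kahan theorem, the leading unit eigenvector is within $o(1)$ of $\pm\mathbf 1_{Q\cap Z}/\sqrt m$. Its $m$ largest coordinates in absolute value thus form a set $B$ with $|B\setminus Q|=o(m)$.

Let $B'$ contain all nodes with at least $0.9m$ neighbors in $B$. Then $Q\subseteq B'$. If $B'\setminus Q$ contained a set $Y$ of $\lceil m/10\rceil$ nodes, we would have $N(Y,B\cap Q)\gtrsim m^2$. But (a) bounds this by $O(m^{3/2}\sqrt{\log n})$. Hence $|B'\setminus Q|\le s/10$.

By (c), $Q$ is exactly the set of nodes with at least $0.9s$ neighbors in $B'$. We try all clusters $Z$ and all values of $m$, and output any $s$-clique found.

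This clique is $Q$. By (c), any other $s$-clique of $H$ would contain a clique of $G_0$ on at least $0.4s$ nodes, contradicting (a). We have therefore recovered $Q_1$ with probability at least $1/n$, contrary to the conjecture. $\square$

### A.6 PROOF OF THEOREM 6

We adapt the random-walk method of Arora et al. (2010). Norms and inner products are taken with respect to $\pi$.

*Proof.* We may assume that $W$ is large in terms of $c$, since bounded instances can be solved exactly. Put $\delta=W^{-c/4}$.

By (3), $\mathrm{TSD}^*\le\log2+\mathbb E_P\log(1/s)$, where $s\ge1/W$ is the mass of the sampled edge's LCA in an optimal hierarchy. Hence the maximal clusters of mass at most $\delta$ contain edge probability at least $c/2$.

We repeatedly remove sets of nodes. While the removed mass is at most $c/8$, the remainders of these clusters contain edge probability at least $c/4$. Some nonempty remainder $Z$ then satisfies $P(Z,Z)\ge(c/4)\pi(Z)$.

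Let $A$ be the random-walk operator, killed on the removed nodes. It is self-adjoint and contracts both $L^1$ and $L^2$. We have $\|A\mathbf 1_Z\|_2\ge(c/4)\|\mathbf 1_Z\|_2$, so Jensen's inequality gives $\|A^j\mathbf 1_Z\|_2\ge(c/4)^j\|\mathbf 1_Z\|_2$. Choose
$$j=\left\lfloor\frac{\log(1/\delta)}{4\log(4/c)}\right\rfloor,\qquad\lambda=W^{-1/(2j)}=\Omega_c(1).$$

The function $\mathbf 1_Z/\pi(Z)$ is an average of the functions $\mathbf 1_v/\pi_v$ for $v\in Z$. So for some $v\in Z$, the iterates $f_i=A^i\mathbf 1_v/\pi_v$ satisfy $\|f_j\|_2\ge\delta^{-1/4}$. Since $\|f_0\|_2\le\sqrt W$, some $i<j$ has $\|f_{i+1}\|_2\ge\lambda\|f_i\|_2$.

The nonnegative function $g=f_i+f_{i+1}$ then satisfies
$$\|g\|_1\le2,\qquad\|g\|_2^2\ge\delta^{-1/2},\qquad\langle g,Ag\rangle\ge2\|f_{i+1}\|_2^2\ge\tfrac{\lambda^2}2\|g\|_2^2.$$

Put $Z_t=\{u:g(u)^2>t\}$. Then $\int_0^\infty\pi(Z_t)\,dt=\|g\|_2^2$, and Cauchy–Schwarz gives
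$$\int_0^\infty P(Z_t,Z_t)\,dt=\mathbb E_P\min(g(u),g(u'))^2\ge\frac{\langle g,Ag\rangle^2}{2\|g\|_2^2}\ge\frac{\lambda^4}8\|g\|_2^2.$$
The range $t\le\delta^{-1/2}$ contributes at most $\delta^{-1/4}\|g\|_1=o(\|g\|_2^2)$. For some larger $t$, the set $Z_t$ is therefore nonempty and satisfies
$$P(Z_t,Z_t)\ge\tfrac{\lambda^4}{16}\pi(Z_t),\qquad\pi(Z_t)\le2\delta^{1/4}.$$

We find such a set by trying all $v$, $i$ and thresholds. We remove it and repeat until the removed mass exceeds $c/8$.

Make each removed set a cluster below the root. Their blocks have total edge probability at least $c\lambda^4/128$, and each has $p/q\ge\lambda^4W^{c/16}/32$. Since $\varphi(p,q)\ge p(\log(p/q)-1)$, the hierarchy has $\mathrm{TSD}=\Omega_c(\log W)$. $\square$
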